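# Belief Function Independence under Rotations: A Maxwell Theorem.

Claude

*Autonomous unpublished manuscript*

**Abstract**

In probability theory, independence in every orthonormal coordinate system characterizes the Gaussian law. We prove a counterpart of this theorem for belief functions, with independence understood as irrelevance. Take $n\ge 3$ real or vector variables whose joint belief function has closed convex focal elements. They remain irrelevant under every rotation if and only if the belief function is induced by a product of Gaussian membership functions with a common, possibly degenerate, precision, whose modes are independent Gaussian vectors with a common covariance. The possible marginals include Denœux's Gaussian random fuzzy vectors and Dempster's linear belief functions, and only the latter give non-interactive variables. For two variables the same holds, except possibly when the marginal focal elements have rank one. In that case we prove that the focal elements have constant width and, for real variables, we obtain the characterization under an additional condition on the commonality function.

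**Keywords.** Belief functions, Irrelevance, Non-interactivity, Gaussian random fuzzy numbers, Maxwell's theorem.

## 1 Introduction

A concept of independence does more than simplify computations. It also determines the basic models of a theory of uncertainty. Maxwell [10] derived the Gaussian law from isotropy and the independence of three velocity components. Kac [9] and Bernstein [3] showed that independence before and after a rotation is enough. Thus qualitative judgements alone lead to a parametric family.

For belief functions, Ben Yaghlane, Smets and Mellouli [1], [2], building on Shafer [15], separated two concepts that coincide in probability theory:

- **Irrelevance**: conditioning on one variable leaves the beliefs on the other unchanged. Equivalently, the plausibility function factorizes on rectangles.
- **Non-interactivity**: the joint belief function is the Dempster combination of its marginals.

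On finite frames, irrelevance is strictly weaker. The main theorem of [1] is that it becomes non-interactivity when it is required to be preserved under Dempster's rule.

On real frames, there are also two generalizations of the Gaussian law. One is Dempster's normal, or linear, belief functions [6]. The other is Denœux's Gaussian random fuzzy numbers and vectors [7], now used in statistical prediction (see for instance [18]). Both were introduced by construction, and [7] mentions the possibility of a model containing the two. To our knowledge, Denœux's model has not been derived from a property of independence. The nearest axiomatic result that we know is [13], where ellipsoidal cuts are derived from invariance requirements on a rule that assigns a fuzzy vector to given moments.

In this paper we require irrelevance to be preserved under *rotations*. We consider belief functions with closed convex focal elements, which extend the random intervals commonly used on the real line [16]. We prove that for $n\ge3$ variables, irrelevance in every orthonormal basis forces

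$$Pl(G)=E\ \sup_{z\in G}\ \prod_{i=1}^n \exp\Big(-\tfrac12 H(z_i-C_i)\Big)$$

for every open set $G$. Here the $C_i$ are independent Gaussian vectors with a common covariance, and $H$ is a non-negative quadratic form that may be infinite outside a subspace. We assume no symmetry of the belief function, no moments, no smoothness and no fuzzy representation. The hypothesis concerns only the plausibility of boxes, but the conclusion describes the whole joint belief function.

The result also holds for two variables, with one possible exception, whose basic instance is two real variables with bounded, non-degenerate focal intervals. We settle that instance only under an additional condition.

The distinction made in [1] is decisive here. If irrelevance is replaced by non-interactivity, only Dempster's model remains.

We proceed as follows. Section 2 gives the definitions and notations, and section 3 recalls the probabilistic theorem. Section 4 describes the solutions. In section 5 we define irrelevance preservation under rotations and deduce a geometric property of the focal elements. In section 6 we determine the sets having this property. Section 7 contains the main theorem and its consequences, and section 8 concludes.

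## 2 Belief Functions on Real Frames

### 2.1 Random Sets

**Definition 1** *A belief function on a finite-dimensional real vector space $\Omega$ is the law of a random non-empty closed set $R\subseteq\Omega$. The values of $R$ are its focal elements. Its plausibility and commonality functions are*

$$Pl(G)=P(R\cap G\neq\emptyset),\qquad Q(A)=P(A\subseteq R).$$

*It is convex if $R$ is almost surely (a.s.) convex.*

We refer to [11] for random closed sets, and we identify a belief function with $R$. Our belief functions are normalized. Nothing is lost, since irrelevance in the sense of [1] is unaffected by normalization.

### 2.2 Notations and Properties

#### 2.2.1 Variables.

Let $X_1,\dots,X_n$, $n\ge2$, be variables with values in a finite-dimensional real vector space $V$, and let $\Omega=V^n$. For $z\in\Omega$, $v\in V$ and $e\in\mathbb R^n$, we put

$$z_e=\sum_i e_iz_i\in V,\qquad v\otimes e=(e_1v,\dots,e_nv)\in\Omega .$$

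A *basis* always means an orthonormal basis $(e^1,\dots,e^n)$ of $\mathbb R^n$. It defines the rotated variables $X_{e^1},\dots,X_{e^n}$, and $z=\sum_i z_{e^i}\otimes e^i$. The marginal $R_e$ of $R$ on $X_e$ is the closure of $\{z_e:z\in R\}$. Once a basis is fixed, we write $z_i,X_i,R_i$ for $z_{e^i},X_{e^i},R_{e^i}$.

For a box $B=B_2\times\dots\times B_n$, we put

$$R[B]=\text{closure of }\{z_1:\ z\in R,\ z_j\in B_j\text{ for all }j\ge2\}.$$

We say that $R$ *meets* $B$ if $R[B]\ne\emptyset$, and we write $Pl(B)$ for the probability of this event. The law of $R[B]$ given this event is the result of Dempster's conditioning on $B$ followed by marginalization on $X_1$.

#### 2.2.2 Convex sets.

A *convex body* is a compact convex set with non-empty interior. For a closed convex set $K$, $\operatorname{dir}K$ is the linear span of $K-K$, and $\operatorname{rec}K=\{v:K+v\subseteq K\}$ is the recession cone. The *rank* of $K$ is the dimension of $\operatorname{dir}K$ minus that of the largest subspace contained in $\operatorname{rec}K$. Thus affine subspaces have rank 0, and non-degenerate segments have rank 1.

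**Some classical properties.** We use the following facts [11], [14].

**P1.** A finite measure on the non-empty closed sets is determined by the masses of the families $\{F:F\cap G\ne\emptyset\}$, $G$ open. Hence an event that is independent of each event $\{R\cap G\neq\emptyset\}$ is independent of $R$.

**P2.** If two random closed sets have the same law and one contains the other, they are a.s. equal.

**P3.** For $K$ closed and convex, $\operatorname{rec}K$ is the set of limits of sequences $z^k/k$ with $z^k\in K$. It is $\{0\}$ if and only if $K$ is compact.

**P4.** The boundary of a convex body is locally a Lipschitz graph. Almost all its points are *smooth*, that is, have a unique outer unit normal. The body is the intersection of its supporting half-spaces at smooth points.

**P5.** Let $u_\theta=(\cos\theta,\sin\theta)$ and $u_\theta^\perp=u_{\theta+\pi/2}$. A plane convex set of constant width $W>0$ is strictly convex. Its support point $p(\theta)$ in direction $u_\theta$ satisfies $p(\theta)-p(\theta+\pi)=Wu_\theta$. The map $p$ is Lipschitz, and $p'(\theta)$ is parallel to $u_\theta^\perp$ for almost all $\theta$.

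### 2.3 Irrelevance and Non-Interactivity

**Definition 2** ***Irrelevance.*** *$R$ satisfies irrelevance in a given basis if, for all open $A_1,\dots,A_n\subseteq V$,*

$$Pl(X_1\in A_1,\dots,X_n\in A_n)=\prod_{i=1}^n Pl(X_i\in A_i).\tag{1}$$

For $n=2$, this is the form of irrelevance given in [1, theorem 6], and it is Shafer's cognitive independence. For larger $n$, relation (1) holds as soon as each variable is irrelevant to the set of the others.

**Definition 3** ***Non-interactivity.*** *$R$ is non-interactive in a given basis if $R=R_1\times\dots\times R_n$ a.s. and $R_1,\dots,R_n$ are stochastically independent.*

The next two lemmas are used repeatedly.

**Lemma 1** *Assume (1). For every open box $B$ and every measurable family $\Gamma$ of non-empty closed sets,*

$$P(R[B]\in\Gamma)=P(R_1\in\Gamma)\,Pl(B).$$

*In particular, if $R_1$ is a.s. convex, then $R[B]$ is a.s. convex or empty.*

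**Proof.** The set $R[B]$ intersects an open set $A$ if and only if $R$ intersects $A\times B$. By (1), this has probability $Pl(X_1\in A)\,Pl(B)$. Apply P1. □

**Lemma 2** *Assume (1). Let $\tau$ be a measurable function of a closed set, and let $\zeta$ be a random variable. Suppose that, for every bounded open box $B$, $\tau(R[B])=\zeta$ a.s. on the event that $R$ meets $B$. Then $\zeta$ has the law of $\tau(R_1)$ and is independent of $R_2$.*

**Proof.** By lemma 1,

$$P(\zeta\in\Gamma,\ R\text{ meets }B)=P(\tau(R_1)\in\Gamma)\,Pl(B).$$

This extends to unbounded open boxes by increasing limits. The choice $B=V^{n-1}$ gives the law of $\zeta$. The choice $B=B_2\times V^{n-2}$ and P1 give the independence. □

## 3 Rotations in Probability Theory

We use the probabilistic theorem in the following form, where constants count as Gaussian.

**Theorem 1** *(Kac [9], Bernstein [3]) Let $U,U'$ be independent real random variables. If $U+U'$ and $U-U'$ are independent, then $U$ and $U'$ are Gaussian with the same variance.*

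Let $C$ be a random point of $V^n$ whose components are independent in every basis. Apply theorem 1 to $\xi(C_i)$ and $\xi(C_j)$, for every linear form $\xi$ on $V$ and all $i\ne j$. It follows that $C_1,\dots,C_n$ are Gaussian vectors with a common covariance. Conversely, independent Gaussian vectors with a common covariance keep these properties in every basis.

## 4 Maxwellian Belief Functions

A *precision form* on $V$ is a positive semidefinite quadratic form $H$ on a subspace $M\subseteq V$, extended by $+\infty$ outside $M$.

**Definition 4** ***Maxwellian belief function.*** *Let $H$ be a precision form, $C$ a possibly degenerate Gaussian vector of $V$, and $T$ an exponential variable of mean 1, independent of $C$. The belief function $\{x:H(x-C)\le 2T\}$ is called Maxwellian.*

Its plausibility function is $Pl(A)=E\sup_{x\in A}\exp(-\tfrac12H(x-C))$. The family contains the two models of the introduction.

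- If $H$ is finite, we get the belief function induced by a Gaussian random fuzzy vector [7] with mode $C$ and precision $H$. When $C$ is constant, it is a Gaussian possibility measure.
- If $H$ takes only the values $0$ and $+\infty$, the focal elements are the affine subspaces $C+M$. We get Dempster's linear belief functions [6], which include the Gaussian probabilities and the vacuous belief function.

**Definition 5** ***Maxwellian product.*** *A Maxwellian product on $V^n$ is a belief function of the form*

$$R=\Big\{z:\ \sum_{i=1}^nH(z_i-C_i)\le2T\Big\},\tag{2}$$

*where $H$ is a precision form, $C_1,\dots,C_n,T$ are independent, the $C_i$ are Gaussian with a common covariance, and $T$ is exponential of mean 1.*

**Theorem 2** *A Maxwellian product is convex, has Maxwellian marginals, and satisfies irrelevance in every basis.*

**Proof.** The first two assertions are clear. Integrating over $T$, we get

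$$Pl(A_1\times\dots\times A_n)=E\prod_i\exp\Big(-\tfrac12\inf_{x\in A_i}H(x-C_i)\Big),$$

which factorizes because the $C_i$ are independent. A change of basis preserves the subspace $M^n$ and the form $\sum_iH(z_i)$. By section 3, it also preserves the assumptions on the $C_i$. So the computation is valid in every basis. □

## 5 Irrelevance Preservation under Rotations

**Definition 6** ***Irrelevance preservation under rotations.*** *$R$ satisfies $IRP_{rot}$ if it satisfies (1) in every basis.*

Our goal is the converse of theorem 2. The next example shows that some condition on the focal elements is necessary.

**Example.** Let $0<\alpha<1$, and let $N\ge1$ have the Sibuya distribution [17], defined by $E\,t^N=1-(1-t)^\alpha$. Let $R$ consist of $N$ independent points drawn from the standard Gaussian law $\gamma$ of $\mathbb R^n$. Then $Pl(G)=\gamma(G)^\alpha$, so $IRP_{rot}$ holds. But $R$ is a finite set that has several points with positive probability, so it is not a Maxwellian product. □

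We first deal with unbounded and lower-dimensional focal elements.

**Lemma 3** *Let $D\subseteq V^n$ be a closed convex cone. Suppose that, for a dense set of unit vectors $e$, $z\in D$ implies $z_e\otimes e\in D$. Then $D=L^n$ for a subspace $L$ of $V$.*

**Proof.** As $D$ is closed, the hypothesis holds for all unit vectors. If $v\otimes e\in D$ and $f$ is a unit vector with $\langle e,f\rangle>0$, then $\langle e,f\rangle\,v\otimes f\in D$, so $v\otimes f\in D$. Since $n\ge2$, finitely many such steps lead from $e$ to any unit vector, including $-e$.

Hence $L=\{v:v\otimes e\in D\}$ does not depend on $e$ and is a symmetric convex cone, that is, a subspace. The hypothesis gives $D\subseteq L^n$. Since $D$ is closed under addition, $L^n\subseteq D$. □

**Lemma 4** *Let $R$ be convex and satisfy $IRP_{rot}$. There is a non-random subspace $L\subseteq V$ such that $\operatorname{rec}R=L^n$ a.s.*

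**Proof.** Fix a basis and put $\zeta=\{v:v\otimes e^1\in\operatorname{rec}R\}$. Let $B$ be a bounded open box met by $R$. We claim that $\operatorname{rec}R[B]=\zeta$. The inclusion $\supseteq$ is clear. If $v\in\operatorname{rec}R[B]$, there are points $z^k\in R$ with $z^k_1/k\to v$ whose other coordinates stay bounded. Then $z^k/k\to v\otimes e^1$, and $v\in\zeta$ by P3.

By lemma 2, $\zeta$ has the law of $\operatorname{rec}R_1$ and is independent of $R_2$. Since $\zeta\subseteq\operatorname{rec}R_1$, P2 gives

$$\zeta=\operatorname{rec}R_1\quad\text{a.s.}\tag{3}$$

Now $z\in\operatorname{rec}R$ implies $z_1\in\operatorname{rec}R_1$, hence $z_1\otimes e^1\in\operatorname{rec}R$. We apply this to a countable dense set of bases. By lemma 3, $\operatorname{rec}R=L^n$ a.s., with $L=\zeta$.

Relation (3) for the second coordinate shows that $L=\operatorname{rec}R_2$. So $L$ is a function of $R_2$ and is independent of $R_2$. It is therefore a.s. constant. □

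Thus $R$ is the inverse image of a random convex subset of $(V/L)^n$. This subset is compact by P3, and it satisfies $IRP_{rot}$. So it is enough to study compact focal elements. They have the following geometric property.

**Definition 7** ***Bridge and corner properties.*** *A compact convex set $K\subseteq V^n$ has the bridge property if the following holds for all orthonormal $e,f\in\mathbb R^n$ and all $v,w\in V$. Whenever $z$ and $z+v\otimes e+w\otimes f$ belong to $K$, there is $t\in[0,1]$ such that*

$$z+t\,v\otimes e\in K\quad\text{and}\quad z+t\,v\otimes e+w\otimes f\in K.$$

*It has the corner property if $t$ can always be taken in $\{0,1\}$.*

**Lemma 5** *Let $R$ be convex, a.s. compact, and satisfy $IRP_{rot}$. There is a non-random subspace $M\subseteq V$ such that, a.s., $\operatorname{dir}R=M^n$ and $R$ has the bridge property.*

**Proof.** Fix a countable dense set of bases and a countable base of open balls of $V$. By lemma 1, outside one null event, $R[B]$ is convex or empty for all these bases and all boxes whose sides are finite unions of these balls.

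Let $F=F_2\times\dots\times F_n$ have finite sides. Choose such boxes $B^k\supseteq F$ lying within distance $1/k$ of $F$. By compactness, $R[F]=\bigcap_kR[B^k]$. So $R[F]$ is convex or empty, for all finite boxes $F$ at once.

*The subspace $M$.* Put $D=\operatorname{dir}R$ and $D_1=\{v:v\otimes e^1\in D\}$. Given $z,z'\in R$, take $F_j=\{z_j,z_j'\}$. Then $R[F]$ is a finite union of sections of $R$, each contained in a coset of $D_1$. Its image in $V/D_1$ is finite and convex, so it is a point. Hence $z_1-z_1'\in D_1$. Lemma 3 now gives $D=M^n$.

If $R$ meets an open box $B$, so does its relative interior, and therefore $\operatorname{dir}R[B]=M$. By lemma 2, $M$ is independent of $R_2$. As $M=\operatorname{dir}R_2$, it is a.s. constant.

*The bridge property.* Let $(e,f)=(e^1,e^2)$ for one of our bases, and let $z,v,w$ be as in definition 7. Take $F_2=\{z_2,z_2+w\}$ and $F_j=\{z_j\}$ for $j>2$. Then $R[F]$ is the union of two closed sections, containing $z_1$ and $z_1+v$ respectively. It contains the segment between these points, so some point $z_1+tv$ of the segment lies in both sections. This is the required property.

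Now let $(e,f)$ be arbitrary. Note that $v,w\in M$. If the two given points are in the relative interior of $R$, then $z+v\otimes e'+w\otimes f'\in R$ for all $(e',f')$ close to $(e,f)$, and we pass to the limit along our bases. Otherwise, we first contract the two points towards a relative interior point, and take a second limit. □

## 6 The Shape of the Focal Elements

This section is deterministic. We show that the bridge property characterizes certain ellipsoids, except in the plane. We treat the plane first, then two vector variables, then the general case.

### 6.1 The Plane Case

**Lemma 6** *A non-empty compact convex set $K\subseteq\mathbb R^2$ with the bridge property has constant width. (Width zero means a point.)*

**Proof.** Let $h(\theta)$ be the support function of $K$ in direction $u_\theta$. For almost all $\theta$, the support points $p$ and $\bar p$ in directions $u_\theta$ and $-u_\theta$ are unique, and

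$$h'(\theta)+h'(\theta+\pi)=\langle p-\bar p,u_\theta^\perp\rangle .$$

Apply the bridge property to $\bar p$ and $p$, with $e=u_\theta^\perp$ and $f=u_\theta$. It gives two points of $K$, one on each support line, with the same $e$-coordinate. By uniqueness, they are $\bar p$ and $p$. So the Lipschitz function $h(\theta)+h(\theta+\pi)$ has derivative zero almost everywhere. □

In the plane, the corner property says that if two opposite vertices of a rectangle are in $K$, then so is a third vertex. It excludes the diagonal pattern studied in [1, section 6.1]. The next lemma is a variant of the rectangle characterization of the circle due to Besicovitch [4] and Danzer [5]. We prove the form that we need.

**Lemma 7** *A plane convex body $K$ with the corner property is a disc.*

**Proof.** By lemma 6, $K$ has constant width $2\rho$. With the notation of P5, let $m(\theta)=p(\theta)-\rho u_\theta$ be the midpoint of the diameter in direction $u_\theta$. The map $m$ is Lipschitz and $\pi$-periodic, and $m'(\theta)$ is parallel to $u_\theta^\perp$ almost everywhere. We must show that $m$ is constant.

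Call $\theta$ *regular* if $m'(\theta)=\kappa u_\theta^\perp$ with $\kappa\ne0$. Since $m$ is Lipschitz and $m'=0$ at almost all other values, the image of the non-regular values has length zero.

Let $\theta_0$ be regular, and put $\psi(\theta)=\langle m(\theta)-m(\theta_0),u_\theta\rangle$. Then

$$\psi'(\theta)=\langle m(\theta)-m(\theta_0),u_\theta^\perp\rangle=\kappa(\theta-\theta_0)+o(\theta-\theta_0).$$

So $\psi$ has the sign of $\kappa$ on both sides of $\theta_0$. As $\psi(\theta+\pi)=-\psi(\theta)$, it vanishes at some $\theta_1\in(\theta_0,\theta_0+\pi)$.

The points $m(\theta_0)\pm\rho u_{\theta_1}$ then lie on the support lines with normals $\pm u_{\theta_1}$. They form a rectangle with the points $m(\theta_0)\pm\rho u_{\theta_0}$, which belong to $K$. By the corner property, one of them is in $K$, so it is a support point. Hence $m(\theta_1)=m(\theta_0)$.

If $\theta_1$ is also regular, the vectors $m'(\theta_0)$ and $m'(\theta_1)$ are linearly independent. Then $(\theta_0,\theta_1)$ is an isolated solution of $m(s)=m(t)$, and there are only countably many isolated solutions. So, up to a countable set, the image of $m$ is the image of the non-regular values. Being connected and of length zero, it is a point. □

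### 6.2 The Case of Two Vector Variables

In this subsection, $\dim M\ge2$ and $K\subseteq M\times M$ is a convex body with the bridge property. Let $S$ and $S'$ be its projections on the two factors. Its sections are

$$K_x=\{y:(x,y)\in K\},\qquad K^y=\{x:(x,y)\in K\}.$$

Sections over interior points of $S$ or $S'$ are convex bodies. By the bridge property, any segment from a point of $K_x$ to a point of $K_{x'}$ contains a point of both sections. The same holds for the other family. Hence

$$K_x\cup K_{x'}\ \text{ and }\ K^y\cup K^{y'}\ \text{ are convex.}\tag{4}$$

**Lemma 8** *After a translation of $K$, the following assertions hold, together with those obtained by exchanging the two factors.*

1. *$0\in K^y$ for all $y\in S'$, and $K^y=\{0\}$ for $y\in\partial S'$.*
2. *If $x\in\operatorname{int}S$, the section $K^y$ is the same for all $y\in\partial K_x$.*
3. *The sections $K_x$, $x\in S$, are totally ordered by inclusion.*

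**Proof.**

1. Let $y\in\partial S'$, and let $\eta\ne0$ be a linear form whose maximum on $S'$ is attained at $y$. Suppose that $x$ and $x+v$ are distinct points of $K^y$. The plane set $\{(s,t):(x+sv,y+tv)\in K\}$ has the bridge property and contains $(0,0)$ and $(1,0)$. By lemma 6 and P5, $(\frac12,0)$ is interior to it. So $y\pm\varepsilon v\in S'$ for small $\varepsilon$, and $\eta(v)=0$. Thus $K^y$ lies in a translate of $\ker\eta$.

   For $y'\in\operatorname{int}S'$, the set $K^y\cup K^{y'}$ is a convex body by (4). It is the closure of its part outside that hyperplane, so $K^y\subseteq K^{y'}$. As $K$ is closed, this inclusion extends to all $y'\in S'$.

   In particular, all sections over $\partial S'$ coincide. This common section lies in a translate of $\ker\eta$ for every $\eta\neq0$, so it is a point. We translate this point to $0$, and do the same for the other factor.

2. Put $A=K_x$. Fix a linear form $\xi$, and let $\varphi(y)=\max\{\xi(x'):x'\in K^y\}$. It is enough to prove that $\varphi$ is constant on $\partial A$. The function $\varphi$ is concave and upper semicontinuous on $S'$. By assertion 1, it is non-negative and vanishes on $\partial S'$. So it is continuous on $S'$, and it is locally Lipschitz in the interior.

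   Since $\dim M\ge2$, any two points of $\partial A$ lie in a plane $\Pi$ that contains an interior point of $A$. Let $\gamma$ be the boundary curve of $A\cap\Pi$, parametrized by arc length for some Euclidean structure. Consider a parameter at which $y=\gamma(s)$ is in $\operatorname{int}S'$, the curve has a unit tangent $u$, and $\varphi\circ\gamma$ has a derivative $\kappa$. We claim that $\kappa=0$.

   Otherwise we may assume $\kappa>0$. Let $\nu$ be the outer unit normal of $A\cap\Pi$ at $y$, and put

   $$y_1=y+\delta(u+\varepsilon\nu),\qquad y_2=y+\delta\big(-u-\tfrac\varepsilon4\nu\big),$$

   $$y_3=\tfrac13y_1+\tfrac23y_2=y+\tfrac\delta3\big(-u+\tfrac\varepsilon2\nu\big).$$

   We have $\varphi(y\pm\delta u)=\varphi(y)\pm\kappa\delta+o(\delta)$, and $\varphi$ is Lipschitz near $y$. So, for $\varepsilon>0$ small and then $\delta>0$ small,

   $$\varphi(y_1)>\varphi(y)>\varphi(y_3),\qquad y_2\in A,\qquad y_3\notin A.$$

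   Choose $x'$ with $y_1\in K_{x'}$ and $\xi(x')=\varphi(y_1)$. By (4), $y_3\in A\cup K_{x'}$, so $y_3\in K_{x'}$. Then $\varphi(y_3)\ge\varphi(y_1)$, a contradiction.

   The claim applies to almost every parameter with $\gamma(s)\in\operatorname{int}S'$. So $\varphi\circ\gamma$ is locally constant on this open set of parameters, and it is zero elsewhere. Being continuous with countably many values, it is constant.

3. Let $x,x'\in S$. If $x\in\partial S$, then $K_x=\{0\}\subseteq K_{x'}$. Otherwise, by assertion 2, $K_{x'}$ either contains $\partial K_x$ or is disjoint from it. In the first case, $K_x\subseteq K_{x'}$. In the second, $K_{x'}$ is connected and shares the point $0$ with $K_x$, so $K_{x'}\subseteq K_x$. □

**Lemma 9** *There are a positive definite quadratic form $g$ on $M$ and points $a,b\in M$ such that $K=\{(x,y):g(x-a)+g(y-b)\le1\}$.*

**Proof.** The third assertion of lemma 8 holds in every basis of $\mathbb R^2$, so $K$ has the corner property. Translate $K$ as in lemma 8. For a linear form $\xi\neq0$ and a vector $v\ne0$, consider the plane sets

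$$\xi(K)=\{(\xi(x),\xi(y)):(x,y)\in K\},\qquad K(v)=\{(s,t):(sv,tv)\in K\}.$$

Both inherit the corner property.

By lemma 7, $\xi(K)$ is a disc. Its point with the largest first coordinate comes from a pair $(x,y)$ with $x\in\partial S$, hence with $y=0$. The same argument applies to the second coordinate, so the disc is centred at the origin.

Consequently, the projections $\{z_e:z\in K\}$, for unit vectors $e$, all have the same even support function. They are all equal to $S$, which is the unit ball of a norm $\|\cdot\|$. The radius of $\xi(K)$ is the dual norm $\|\xi\|_*$.

If $\|v\|=1$, the set $K(v)$ contains $(\pm1,0)$ and $(0,\pm1)$, and lies in $[-1,1]^2$. By lemma 7, it is the unit disc.

Now fix $y_0$ with $0<\|y_0\|<1$, and put

$$x_0=\sqrt{1-\|y_0\|^2}\ \frac{y_0}{\|y_0\|},\qquad A=K^{y_0},\qquad B=K_{x_0}.$$

The description of $K(v)$ shows that $x_0\in\partial A$ and that $B\ne S$. By lemma 8, $K_x=B$ for all $x\in\partial A$, so $A\times B\subseteq K$. Since $0\in A$ and $K_0=S\ne B$, the origin is interior to $A$. Hence the radial function $\alpha(v)=\max\{s:sv\in A\}$ is Lipschitz on $\partial S$.

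Let $v\in\partial S$, and choose $\xi$ with $\xi(v)=\|\xi\|_*=1$. The section $B=K_{\alpha(v)v}$ contains $\sqrt{1-\alpha(v)^2}\,v$. As $A\times B\subseteq K$, every $x\in A$ satisfies $\xi(x)^2+1-\alpha(v)^2\le1$. In particular,

$$\alpha(v')\,\xi(v')\le\alpha(v)\quad\text{for all }v'\in\partial S.$$

So the functions $\xi$ and $\alpha\xi$ on $\partial S$ both attain their maximum at $v$. Along any Lipschitz curve of $\partial S$, the derivative of $\alpha$ therefore vanishes almost everywhere. Since $\dim M\geq2$, such curves connect $\partial S$, and $\alpha$ is constant. Thus $K^{y_0}=\sqrt{1-\|y_0\|^2}\,S$, which means that

$$K=\{(x,y):\|x\|^2+\|y\|^2\le1\}.$$

The same argument applies in the basis $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$. The origin and the norm are unchanged, because both are determined by the discs $\xi(K)$. By homogeneity,

$$\|x\|^2+\|y\|^2=\tfrac12\|x+y\|^2+\tfrac12\|x-y\|^2 .$$

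A norm satisfying this parallelogram law comes from an inner product (Jordan and von Neumann [8]). We take $g=\|\cdot\|^2$. □

### 6.3 The General Case

**Theorem 3** *Let $r=\dim M\ge1$ and $n\ge2$, with $(n,r)\ne(2,1)$. Every convex body $K\subseteq M^n$ with the bridge property has the form*

$$K=\Big\{z:\sum_ig(z_i-c_i)\le1\Big\},$$

*where $g$ is a positive definite quadratic form on $M$.*

**Proof.** The case $n=2$ is lemma 9. Let $n\ge3$.

*Case 1: $r=1$.* Then $K\subseteq\mathbb R^n$, and by lemma 6 all its plane sections have constant width. Such a body is known to be a ball (see Montejano [12] for a stronger result). We include a short proof.

By P5, $K$ is strictly convex. Let $p\neq q$ be smooth boundary points with normals $N_p$ and $N_q$, and let $w\ne0$ be orthogonal to $q-p$ and to $N_p$. In the section of $K$ by the plane $p+\operatorname{span}(q-p,w)$, the chord $[p,q]$ is perpendicular to the support line $p+\mathbb Rw$. By P5, $q+\mathbb Rw$ is also a support line. It misses the interior of $K$, so it lies in the support hyperplane at $q$, and $w\perp N_q$. Hence $N_q\in\operatorname{span}(q-p,N_p)$. In other words, any two normal lines at smooth points are coplanar.

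By P4, three of these lines have linearly independent directions. They meet pairwise and do not lie in one plane, so they have a common point $c$. If a normal line $\ell$ missed $c$, the plane through $\ell$ and $c$ would contain all three. So all normal lines at smooth points pass through $c$. By P4, the function $|p-c|^2$ has zero tangential derivative almost everywhere on $\partial K$. It is constant, and $K$ is a ball.

*Case 2: $r\ge2$.* Let $z\in\operatorname{int}K$. A *slice* through $z$ is the part of $K$ obtained by letting two coordinates of $z$ vary, and a *section* is the part obtained by letting one vary. Every slice is described by lemma 9. So the $i$-th section is an ellipsoid, with a centre $c_i(z)$ and a quadratic form $g_i(z)$ defined up to a positive factor.

The description of the slices shows that $g_i(z)$ does not depend on $i$. It also shows that $c_i(z)$ and $g_i(z)$ are unchanged when one coordinate of $z$ moves within $\operatorname{int}K$. Any two points of a connected open set are linked by finitely many such moves. So we may take $c_i$ and $g_i=g$ constant.

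Put $F(z)=\sum_ig(z_i-c_i)$. Within its affine hull, each slice has the form $\{F\le\lambda\}$. Two slices that share a section have the same $\lambda$, so $\lambda$ is constant by the same argument. Thus $\operatorname{int}K$ is a non-empty subset of $\{F<\lambda\}$ that is stable under the one-coordinate moves of this connected open set. The two sets are equal, and we rescale $g$. □

## 7 The Maxwell Theorem

### 7.1 The Main Result

It remains to find the law of the ellipsoids.

**Lemma 10** *Let $R$ satisfy $IRP_{rot}$, and let $M\neq\{0\}$ be a fixed subspace of $V$. Suppose that a.s.*

$$R=\Big\{z:\sum_ig(z_i-C_i)\le T\Big\},$$

*where $C\in V^n$ and $T>0$ are random, and $g$ is a random positive definite form on $M$, extended by $+\infty$. Then $R$ is a Maxwellian product.*

**Proof.** We normalize $g$ to have trace 1 for a fixed inner product. Then $R_i=\{x:g(x-C_i)\le T\}$ determines $(g,C_i,T)$. For an open box $B$, put $d_j=\inf_{y\in B_j}g(y-C_j)$. The set $R$ meets $B$ if and only if $d_2+\dots+d_n<T$, and in that case

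$$R[B]=\{x:g(x-C_1)\le T-d_2-\dots-d_n\}.\tag{5}$$

So conditioning changes neither the form nor the centre.

*The form.* By (5) and lemma 2, $g$ is independent of $R_2$. As $R_2$ determines $g$, it is a.s. constant.

*The centres.* Let $\Gamma_i\subseteq V$ be Borel sets, and let $E_k=\{C_1\in\Gamma_1,\dots,C_k\in\Gamma_k\}$. We prove by induction that, for $0\le k\le n-1$ and all open sets $B_j$,

$$P\big(E_k,\ R\cap(V^k\times B_{k+1}\times\dots\times B_n)\ne\emptyset\big)=\prod_{i\le k}P(C_i\in\Gamma_i)\prod_{j>k}Pl(X_j\in B_j).\tag{6}$$

For $k=0$, this is (1). Assume (6) for some $k<n-1$, and fix $B_{k+2},\dots,B_n$. Let $Z$ be the closed projection of $R\cap(V^{k+1}\times B_{k+2}\times\dots\times B_n)$ on coordinate $k+1$. When $Z$ is non-empty, it is an ellipsoid with centre $C_{k+1}$.

Read (6) as an identity in $B_{k+1}$. By P1, the law of $Z$ restricted to $E_k\cap\{Z\ne\emptyset\}$ equals the law of $R_{k+1}$ multiplied by the other factors on the right of (6). Evaluating both measures on the ellipsoids with centre in $\Gamma_{k+1}$ gives (6) for $k+1$.

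For $k=n-1$, (6) and P1 show that $C_1,\dots,C_{n-1}$ and the pair $(C_n,T)$ are independent. After a permutation of the basis, the same result shows that $C_n$ is independent of $T$. So $C_1,\dots,C_n,T$ are independent. This holds in every basis. By section 3, the $C_i$ are Gaussian with a common covariance.

*The radius.* Apply lemma 1 to the squared radius in (5), with $B=B_2\times V^{n-2}$. For $t\ge0$,

$$P(T-t>d_2)=P(T>t)\,Pl(X_2\in B_2).$$

Suppose $P(T>t)>0$. By P1, the ellipsoid $\{y:g(y-C_2)\le T-t\}$, given $T>t$, has the law of $R_2$. So $T-t$, given $T>t$, has the law of $T$. Since $0<T<\infty$, this lack of memory means that $T$ is exponential with some rate $\lambda>0$. We obtain (2) with $H=2\lambda g$ and with $\lambda T$ in place of $T$. □

We can now prove the main result.

**Theorem 4** ***Maxwell theorem for belief functions.*** *Let $n\ge2$, and let $R$ be a convex belief function on $V^n$ that satisfies $IRP_{rot}$. There are non-random subspaces $L\subseteq M\subseteq V$ with $\operatorname{rec}R=L^n$ and $\operatorname{dir}R=M^n$ a.s. The marginal focal elements therefore have the constant rank $r=\dim M-\dim L$.*

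1. *If $n\ge3$ or $r\ne1$, then $R$ is a Maxwellian product.*
2. *If $n=2$ and $r=1$, then $R$, taken modulo $L^2$, is a.s. a plane body of constant width.*

*In particular, for $n\ge3$, a convex belief function on $V^n$ satisfies $IRP_{rot}$ if and only if it is a Maxwellian product.*

**Proof.** By lemma 4, we may pass to $V/L$. Indeed, the inverse image of a Maxwellian product is again one: we pull back $H$, and lift the $C_i$ by a linear right inverse of $V\to V/L$. So let $L=\{0\}$. Lemma 5 then gives $M$ and the bridge property.

If $r=0$, $R$ is a random point. Relation (1) is then stochastic independence, and section 3 applies. If $r\ge1$ and $(n,r)\neq(2,1)$, we apply theorem 3 to a translate of $R$, and then lemma 10. Assertion 2 is lemma 6. The converse is theorem 2. □

Thus the Maxwellian belief functions on $V$ are exactly the marginals of the convex belief functions on $V^3$ that satisfy $IRP_{rot}$.

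### 7.2 Real Variables

For real variables, convexity needs to be assumed only for the marginals.

**Theorem 5** *Let $R$ be a belief function on $\mathbb R^n$, $n\ge3$, such that $R_e$ is a.s. an interval for every unit vector $e$. Then $R$ satisfies $IRP_{rot}$ if and only if it has the law of a ball with centre $C\sim N(\mu,\sigma^2I)$ and radius $\sqrt{2T/h}$. Here $\mu\in\mathbb R^n$, $\sigma\ge0$, $h\in[0,\infty]$, and $T$ is exponential of mean 1 and independent of $C$.*

The values $h=0$ and $h=\infty$ give the whole space and the point $C$. The marginal on $X_i$ is the belief function of the Gaussian random fuzzy number $\tilde N(\mu_i,\sigma^2,h)$ of [7].

**Proof.** By theorems 2 and 4, it is enough to show that $IRP_{rot}$ makes $R$ convex. By lemma 1, a.s., $R[B]$ is an interval or is empty, for a countable dense set of bases and all boxes whose sides are rational open intervals.

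Let $z\ne z'$ be in $R$, let $m\in[z,z']$, and let $\varepsilon>0$. Choose one of these bases with $e^1$ almost parallel to $z'-z$, so that the other coordinates of $z$ and $z'$ lie in one such box $B$ with sides shorter than $\varepsilon$. Then $m_1\in R[B]$, so $m$ is within distance $\varepsilon\sqrt n$ of $R$. As $R$ is closed, $m\in R$. □

For two real variables, the next theorem identifies what is missing in the exceptional case.

**Theorem 6** *Let $R$ be a convex belief function on $\mathbb R^2$ that satisfies $IRP_{rot}$, with $r=1$. Then $R$ is a Maxwellian product if and only if, in every basis,*

$$Q(A\times B)=Q_1(A)\,Q_2(B)\tag{7}$$

*for all two-point sets $A$ and $B$, where $Q_1,Q_2$ are the marginal commonality functions.*

**Proof.** As $R$ is compact, (1) extends to finite sets by decreasing limits. Let $\Delta$ be the event that $R\cap(A\times B)$ is exactly a pair of opposite vertices. Inspection of the subsets of $A\times B$ gives

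$$\sum_{\emptyset\ne A'\subseteq A,\ \emptyset\ne B'\subseteq B}(-1)^{|A'|+|B'|}\,\mathbf 1[R\cap(A'\times B')\ne\emptyset]=\mathbf 1[A\times B\subseteq R]-\mathbf 1_\Delta .$$

Taking expectations, we get $Q_1(A)Q_2(B)=Q(A\times B)-P(\Delta)$. This is the identity found in the proof of [1, lemma 5]. So (7) means that $P(\Delta)=0$.

A disc has the corner property, so a Maxwellian product satisfies (7). Conversely, assume (7). Then, a.s., $\Delta$ fails for all rectangles of a countable dense family. Suppose that some rectangle violated the corner property. We could move its two vertices in $R$ slightly into the interior, keeping the other two outside. All nearby rectangles would then violate the property too, which is impossible. So $R$ is a.s. a disc by lemma 7, and lemma 10 applies. □

### 7.3 Non-Interactivity and Dempster's Rule

Finally, we compare $IRP_{rot}$ with non-interactivity and with preservation under combination, the two requirements studied in [1].

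**Theorem 7** *Let $n\ge2$, and let $R$ be a convex belief function on $V^n$ that satisfies $IRP_{rot}$. The following assertions are equivalent:*

1. *$R$ is non-interactive in some basis.*
2. *$R$ is non-interactive in every basis.*
3. *$r=0$, that is, $R$ is a linear belief function.*

**Proof.** If $r=0$, then $R=C+L^n$ by theorem 4. In every basis, this is the product of the independent sets $C_i+L$.

If $r\ge1$, theorem 4 shows that $R$ modulo $L^n$ is strictly convex in its affine hull. A product of $n\ge2$ compact convex sets of positive dimension is never strictly convex. So $R$ is not non-interactive in any basis. □

**Theorem 8** *Let $n\ge3$. Let $R$ and $R'$ be Maxwellian products with the same finite precision form $H\ne0$, of kernel $L$, whose centres have different means modulo $L^n$. Their combination by Dempster's rule does not satisfy $IRP_{rot}$.*

**Proof.** Take $R$ and $R'$ independent, and work modulo $L^n$. They are then balls for one Euclidean structure. Their centres differ with positive probability, and their radii have full support and are independent of each other and of the centres. So, with positive probability, their interiors overlap and neither contains the other. The intersection then has a non-smooth boundary and is not an ellipsoid. As the combination is convex, theorem 4 shows that $IRP_{rot}$ fails. □

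**Remark.** In [7], Gaussian random fuzzy vectors are combined by the product-intersection rule. Theorems 4 and 8 show that Dempster's rule cannot be restored by enlarging the family, as long as one keeps convexity and $IRP_{rot}$ for three variables.

## 8 Conclusion

We have determined all convex belief functions on three or more variables for which irrelevance is preserved under rotations. They are the Maxwellian products. The Gaussian mode, the Gaussian membership function and the multiplication of memberships are modelling choices in the theory of random fuzzy sets. At the level of the induced belief function, all three follow from convexity and from judgements about Dempster's conditioning. The same hypotheses produce Dempster's linear belief functions, and a family containing both models.

The result also gives irrelevance a role of its own. Preserved under Dempster's rule, it reduces to non-interactivity [1]. Preserved under rotations, it admits Gaussian models with bounded, non-zero imprecision, which non-interactivity excludes.

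One case remains open: two variables with marginal focal elements of rank one. We do not know whether some solution has focal elements of constant width that are not discs. For real variables, theorem 6 shows that this is the question of whether relation (7) follows from the other hypotheses.

## References

[1] B. Ben Yaghlane, Ph. Smets and K. Mellouli, *Belief Function Independence: I. The Marginal Case*, International Journal of Approximate Reasoning, 29, 47-70, 2002.

[2] B. Ben Yaghlane, Ph. Smets and K. Mellouli, *Belief Function Independence: II. The Conditional Case*, International Journal of Approximate Reasoning, 31, 31-75, 2002.

[3] S.N. Bernstein, *On a Property Characterizing the Gaussian Law* (in Russian), Trudy Leningradskogo Politekhnicheskogo Instituta, 3, 21-22, 1941.

[4] A.S. Besicovitch, *A Problem on a Circle*, Journal of the London Mathematical Society, 36, 241-244, 1961.

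[5] L.W. Danzer, *A Characterization of the Circle*, in Convexity, Proceedings of Symposia in Pure Mathematics 7, 99-100, 1963.

[6] A.P. Dempster, *Normal Belief Functions and the Kalman Filter*, in Data Analysis from Statistical Foundations, A.K.Md.E. Saleh (Ed.), Nova Science, 65-84, 2001.

[7] T. Denœux, *Reasoning with Fuzzy and Uncertain Evidence Using Epistemic Random Fuzzy Sets: General Framework and Practical Models*, Fuzzy Sets and Systems, 453, 1-36, 2023. arXiv:2202.08081.

[8] P. Jordan and J. von Neumann, *On Inner Products in Linear, Metric Spaces*, Annals of Mathematics, 36, 719-723, 1935.

[9] M. Kac, *On a Characterization of the Normal Distribution*, American Journal of Mathematics, 61, 726-728, 1939.

[10] J.C. Maxwell, *Illustrations of the Dynamical Theory of Gases*, Philosophical Magazine, 19, 19-32, 1860.

[11] I. Molchanov, *Theory of Random Sets*, second edition, Springer, London, 2017.

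[12] L. Montejano, *A Characterization of the Euclidean Ball in Terms of Concurrent Sections of Constant Width*, Geometriae Dedicata, 37, 307-316, 1991.

[13] J. Schneider and P. Schneider, *Fuzzy Vectors from First and Second Moments: Affine Consistency, Carrying and Sparsest Realizations*, arXiv:2611.31351, 2026.

[14] R. Schneider, *Convex Bodies: The Brunn-Minkowski Theory*, second edition, Cambridge University Press, 2014.

[15] G. Shafer, *A Mathematical Theory of Evidence*, Princeton University Press, 1976.

[16] Ph. Smets, *Belief Functions on Real Numbers*, International Journal of Approximate Reasoning, 40, 181-223, 2005.

[17] M. Sibuya, *Generalized Hypergeometric, Digamma and Trigamma Distributions*, Annals of the Institute of Statistical Mathematics, 31, 373-390, 1979.

[18] Y. Xing, H. Mo, Z. Wang, L. Huang and M. Feng, *Evidential Fusion Network for Multimodal Survival Prediction under Missing Modalities*, arXiv:2606.20757, 2026.
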